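# Convolutional Gaussian Processes, One Pixel at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of van der Wilk, Rasmussen and Hensman that convolutional kernels are nonparametric but not universal. The proof varies a pixel that belongs to just one patch of non-zero weight. The resulting change in the process ignores everything outside that patch, which rules out universality. It also reproduces an increment of the patch-response function, which rules out a finite basis. Both halves of the theorem thus follow from one identity, with no counting of patches and no computation of kernel matrices. We also show that the convolutional construction lowers the rank of an arbitrary patch kernel by at most one.

## 1 Introduction

A convolutional Gaussian process (GP) scores an image by applying one random function to all of its patches and taking a weighted sum. Van der Wilk, Rasmussen and Hensman [1] introduced the model and determined its capacity in the two claims of their appendix: it cannot approximate every continuous function, yet no finite set of basis functions can represent it. These two claims form the theorem we prove here.

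The argument in [1], the only proof of both claims that we know of, uses a separate construction and a separate matrix calculation for each. We replace these by equation (2) below, which describes the effect of changing one well-chosen pixel. Each claim then takes a few lines. The proof is self-contained, covers every non-zero choice of weights, and exhibits a specific function that the model cannot learn.

## 2 Background

### 2.1 Convolutional GPs

Images are rectangular arrays with entries in $[0,1]$; everything below holds unchanged for entries in $\mathbb R$. We index pixels by (row, column), starting at $(0,0)$, and order them lexicographically, as on a printed page. The patches are the $P$ rectangular blocks of a fixed size that fit inside the image. We name each patch after its top-left pixel $p$, so that its content in the image $\mathbf x$ is $\mathbf x^{[p]}[s]=\mathbf x[p+s]$. Given a patch kernel $k_g$ and real weights $w_p$, the model of [1] is

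$$
g\sim\mathcal{GP}(0,k_g),\qquad f(\mathbf x)=\sum_p w_p\,g\big(\mathbf x^{[p]}\big). \tag{1}
$$

Its covariance $k_f$ is the *weighted convolutional kernel*. Setting every $w_p=1$ gives the translation invariant kernel. Throughout, we identify random variables that are almost surely equal.

### 2.2 Two measures of capacity

**Nonparametric kernels.** The *rank* of a kernel is the dimension of the linear span of the values of its centred GP. Since kernel matrices are the Gram matrices of these values, this is also the supremum of their ranks. A model $\sum_{i=1}^B\alpha_i\phi_i(\cdot)$ with $B$ basis functions has rank at most $B$, as its values lie in the span of the random coefficients $\alpha_i$. We call a kernel *nonparametric* if its rank is infinite.

**Universal kernels.** A continuous kernel $k$ is *universal* [2] if, on each compact set, linear combinations of the functions $k(\cdot,\mathbf z)$ approximate every continuous function uniformly. We need one standard consequence, strict positive definiteness (see e.g. [3]):

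> **(U)** If $u\sim\mathcal{GP}(0,k)$ and $k$ is universal, the values of $u$ at distinct inputs are linearly independent.

To check this, suppose $\sum_n c_nu(\mathbf z_n)=0$. Taking the covariance with $u(\mathbf z)$ gives $\sum_n c_n\phi(\mathbf z_n)=0$ for $\phi=k(\cdot,\mathbf z)$. By approximation the same holds for every continuous $\phi$, so all $c_n$ vanish.

### 2.3 Additive models and related work

Durrande et al. [4, §2.2] point out that the values of an additive GP at the four vertices of a rectangle are linearly dependent. Equation (3) below is an instance of this classical relation. The inability of one-layer convolutional kernels to express long-range interactions is also well known. Bietti [5, Prop. 1] describes their function spaces as sums of functions of patches. For binary signals, Misiakiewicz and Mei [6, Prop. 1] show by diagonalisation that monomials which fit in no patch lie in the null space.

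Images with a single lit pixel already appear in [1]. Our choice of which pixel to light is borrowed from the familiar leading-term argument for polynomials: an extreme term has nothing to cancel against.

## 3 One identity for both claims

**Choosing the pixel.** Let $q$ be the first patch with $w_q\neq0$, or any patch if all weights vanish. Earlier patches have zero weight, and later patches contain only pixels that come after $q$. So pixel $q$ can affect only the $q$th term of (1).

Write $\mathbf e_a$ for the image that is $1$ at pixel $a$ and $0$ elsewhere, and $\mathbf z_t$ for the patch that is $t$ at its top-left pixel and $0$ elsewhere. For every $t\in[0,1]$ and every image $\mathbf x$ that is zero on patch $q$, we get

$$
\boxed{\,f(\mathbf x+t\mathbf e_q)-f(\mathbf x)=w_q\big(g(\mathbf z_t)-g(\mathbf z_0)\big)\,} \tag{2}
$$

The first claim follows by varying $\mathbf x$, and the second by varying $t$.

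**Claim 1.** *Let $P>1$. For any patch kernel and any weights, $k_f$ is not universal. Moreover, there is a continuous function from which $f$ almost surely has uniform distance at least $1/4$.*

*Proof.* Take a pixel $b$ outside patch $q$. The right side of (2) does not involve $\mathbf x$, so comparing $\mathbf x=\mathbf e_b$ with $\mathbf x=\mathbf 0$ at $t=1$ gives

$$
f(\mathbf e_b+\mathbf e_q)-f(\mathbf e_b)-f(\mathbf e_q)+f(\mathbf 0)=0. \tag{3}
$$

By (U), $k_f$ is not universal. For $\phi(\mathbf x)=\mathbf x[b]\,\mathbf x[q]$, the same signed sum equals $1$. Hence $|f-\phi|\ge1/4$ at one of these four images. ∎

**Claim 2.** *If $k_g$ is universal and some weight is non-zero, then $k_f$ is nonparametric.*

*Proof.* By (U), the variables $g(\mathbf z_t)$, $0\le t\le1$, are linearly independent, and hence so are the infinitely many differences $g(\mathbf z_t)-g(\mathbf z_0)$, $0<t\le1$. Since $w_q\ne0$, equation (2) with $\mathbf x=\mathbf 0$ puts all of these in the span of the values of $f$. ∎

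This completes the proof of the theorem.

### 3.1 Remarks

**Comparison to the original proof.** For the first claim, [1] counts the patches that occur in single-pixel images, factorises the kernel matrix through their responses, and bounds its rank. This shows that some linear relation exists. Equation (3) supplies the relation itself, and with it the distance from a named function.

For the second claim, [1] builds a new family of $N$ images with a filled corner. With $E$ pixels per patch, it forms the $NE\times NE$ covariance matrix of the overlapping patches and contracts it with the weights. That route has to keep all those patches distinct, account for the blank patch, and have a non-zero weight near the corner. In (2) every patch but one cancels, so none of this bookkeeping arises.

**Hypotheses.** The proof of the first claim in [1] takes patches smaller than the image in both directions, whereas we need only one direction. Its proof of the second takes $k_g$ universal, as we do. Some weight must be non-zero for the second claim, since otherwise $f=0$.

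**Posteriors.** The bound in Claim 1 has prior probability one. It therefore holds under every posterior obtained by reweighting the prior with a likelihood, however much data is observed.

**Colour images.** Both proofs apply to the colour variants in [1]. We light pixels in one channel only, choosing a channel with a non-zero weight if the weights depend on colour. Equation (2) then holds for the patch-response function that reads this channel.

### 3.2 Must the patch kernel be universal?

The second claim needs some assumption on $k_g$, since a patch kernel of finite rank gives a convolutional kernel of finite rank. The same choice of $q$ shows that this is the only obstruction. This goes beyond the argument of [1], and is not needed for the proof above.

**Claim 3.** *For any patch kernel, if some weight is non-zero, then*

$$
\operatorname{rank}k_f\;\le\;\operatorname{rank}k_g\;\le\;\operatorname{rank}k_f+1 .
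$$

*In particular, $k_f$ is nonparametric if and only if $k_g$ is.*

*Proof.* Let $F$ and $G$ be the spans of the values of $f$ and $g$, so that $F\subseteq G$ by (1). Write $\bar g(\mathbf z)$ for the class of $g(\mathbf z)$ in $G/F$. These classes span $G/F$, so it suffices to show that $\bar g$ is constant. By (1),

$$
\sum_p w_p\,\bar g\big(\mathbf x^{[p]}\big)=0\qquad\text{for every image }\mathbf x. \tag{4}
$$

Suppose $\bar g$ is not constant. Changing entries one at a time, we find patches $\mathbf z,\mathbf z'$ that differ at a single position $s$ and have $\bar g(\mathbf z)\neq\bar g(\mathbf z')$. Choose such a pair with $s$ as early as possible.

Place each of them at $q$ in an otherwise blank image. The two images differ only at pixel $q+s$. A patch $p$ later than $q$ either misses this pixel or contains it at position $s+q-p$, which is earlier than $s$. In both cases its term in (4) is the same for the two images. Patches earlier than $q$ have zero weight. Subtracting the two instances of (4) leaves $w_q\big(\bar g(\mathbf z)-\bar g(\mathbf z')\big)=0$, a contradiction. ∎

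## 4 Conclusion

The first pixel of the first patch with non-zero weight gives direct access to an increment of the patch-response function. This increment is unaffected by pixels outside the patch, so the convolutional kernel is not universal. For a universal patch kernel, the increments span an infinite-dimensional space as the pixel's brightness varies, so the convolutional kernel is nonparametric.
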